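# The Mistake Exponent of the Online Maximum-Margin (SVM) Algorithm in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification in $\mathbb R^d$ with margin $\gamma$, for the learner that predicts with the hard-margin support vector machine (SVM) trained on all past examples. Its best known guarantee is $1/\gamma^2$ mistakes [LL02], whereas other learners make only $O(d\log(1/\gamma))$. We show that its worst-case number of mistakes is $\gamma^{-\theta}$ up to logarithmic factors, where $\theta=1,\frac43,\frac32,\frac53,\frac74,\dots$ for $d=2,3,4,5,6,\dots$. The distance from $\theta$ to $2$ halves with every two dimensions. Thus the bound $1/\gamma^2$ is loose in every fixed dimension. It becomes tight once $d$ reaches $2\log_2\log_2(1/\gamma)$, and the leading constant $2$ is sharp.

## 1 Introduction

We consider online linear classification. In round $t$, a learner chooses $w_t\in\mathbb R^d$, and an adversary then reveals a point $X_t$ with $\|X_t\|\le1$ and a label $Y_t\in\{\pm1\}$. Only the product $a_t=Y_tX_t$ matters, and we call it the *example*. The examples have margin $\gamma\in(0,1]$: some unit vector $w^\star$ satisfies $\langle w^\star,a_t\rangle\ge\gamma$ for all $t$. The learner's cost is its number of mistakes,
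$$\#\{t:\langle w_t,a_t\rangle\le0\}.$$

A natural learner retrains an SVM after every round. Let $\mathrm{Mis}_d(\gamma)$ be its largest possible number of mistakes, and let $\mathrm{Mis}^\circ_d(\gamma)$ be the same quantity when all examples have norm exactly one. The question is how these quantities grow as $\gamma\to0$ when $d$ is small. Norms are Euclidean and logarithms are to base $2$.

### 1.1 Prior Work

**(A) Dimension-free bounds.** The Perceptron makes at most $1/\gamma^2$ mistakes [N62]. Li and Long [LL02] proved the same bound for the retrained SVM. Ho-Nguyen et al. [HKNS25] recently gave margin-based guarantees for retraining and for a cheaper variant. Orthogonal examples show that $1/\gamma^2$ is optimal in order, but they require dimension about $1/\gamma^2$.

**(B) Dimension-dependent bounds.** Learners that predict with a suitable center of the set of consistent classifiers make $O(d\log(2/\gamma))$ mistakes [MT94, GNT04]. For unit-norm examples, the SVM is the center of the largest spherical cap inside that set, and it is used as an inexpensive substitute for such centers [TK01]. With i.i.d. data, the SVM is optimal both in terms of the dimension [BHMZ20] and in terms of the margin [HK21]. To our knowledge, its worst-case online behavior in fixed dimension had not been determined.

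**(C) Geometric tools.** Our lower bound uses a device that Balasundaram, Mahendran and Vaze [BMV26] applied to projected gradient descent. Separated points on successive convex layers are visited along a short tour and cut off one at a time by tangent halfspaces. Such packings go back to Dudley [D74]. Our upper bound plays the size of a cap against the size of its set of normals, an idea used for polytope approximation in [AFM12].

### 1.2 Our Contributions

We determine the exponent of $\mathrm{Mis}_d$ for every $d\ge2$, and of $\mathrm{Mis}_d^\circ$ for every $d\ge3$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| norm at most one | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 | 15/8 |
| norm exactly one | | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 |

The upper and lower bounds differ by a factor $C^d\log^6(2/\gamma)$. The upper bound also holds, with the same proof, for an SVM trained only on its past mistakes. The lower bound uses correctly classified examples, so it does not cover that variant.

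## 2 Online Maximum-Margin Algorithm [LL02]

The algorithm, denoted by $\mathcal A$, plays
$$w_t=\arg\min\{\|w\|:\ \langle w,a_s\rangle\ge1\text{ for all }s<t\}.$$
The feasible sets are convex and nested, and they contain $w^\star/\gamma$. Hence
$$\|w_t\|\le1/\gamma,\qquad \|w_s-w_t\|^2\le\|w_s\|^2-\|w_t\|^2\quad(s>t).\tag{1}$$
A mistake moves $w_t$ by at least $1$, so (1) gives the known bound $1/\gamma^2$.

Define
$$\theta_0=1,\qquad\theta_1=\tfrac43,\qquad\theta_n=1+\tfrac12\theta_{n-2}.$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

**Theorem 1.** *For all $d\ge2$ and $\gamma\in(0,1]$,*
$$c\,\gamma^{-\theta_{d-2}}\ \le\ \mathrm{Mis}_d(\gamma)\ \le\ \mathrm{Mis}^\circ_{d+1}(\gamma)\ \le\ C^d\,\gamma^{-\theta_{d-2}}\log^6(2/\gamma).$$

**Corollary 2.** *Let $\gamma\to0$. If $d\ge2\log\log(1/\gamma)$, then $\mathrm{Mis}_d(\gamma)=\Theta(\gamma^{-2})$. If $2\le d\le(2-\varepsilon)\log\log(1/\gamma)$ for a fixed $\varepsilon>0$, then $\mathrm{Mis}_d(\gamma)=o(\gamma^{-2})$.*

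The proof reduces Theorem 1 to an extremal problem about point sequences. The *variation* of a finite sequence $u=(u_t)$ is
$$\operatorname{var}(u)=\max_{t_1<t_2<\cdots}\Big(\sum_i\|u_{t_{i+1}}-u_{t_i}\|^2\Big)^{1/2}.$$
This is a seminorm and is at least the diameter of $u$. It does not increase when terms are deleted or repeated in place. If $u$ is a concatenation of blocks $u^1,\dots,u^m$, then
$$\operatorname{var}(u)^2\le\sum_i\operatorname{var}(u^i)^2+(m-1)\operatorname{diam}(u)^2.\tag{2}$$

For points $u_t=(x_t,z_t)\in\mathbb R^n\times\mathbb R$ and a slope $p\in\mathbb R^n$, put
$$G_{ts}(p)=z_s-z_t-\langle p,x_s-x_t\rangle.$$
This is the height of $u_s$ above the hyperplane of slope $p$ through $u_t$. An *$n$-ladder* is a sequence $(x_t,z_t,p_t)_{t\le N}$ such that
$$\|p_t\|\le1,\qquad G_{ts}(p_t)\ge1\quad\text{for all }s>t.$$
Let $M_n(R)$ be the largest length $N$ of an $n$-ladder with $\operatorname{var}(u)\le R$. Consecutive points are at distance at least $1/\sqrt2$, so $M_n(R)\le1+2R^2$.

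We will also meet sequences with $\|p_t\|\le\kappa$ and $G_{ts}(p_t)\ge\epsilon$, where $\kappa\ge1$. The map $(x,z,p)\mapsto(\kappa x/\epsilon,z/\epsilon,p/\kappa)$ turns such a sequence into a ladder and multiplies its variation by at most $\kappa/\epsilon$. We call this *rescaling*.

**Theorem 3.** *For all $n\ge0$ and $R\ge1$,*
$$cR^{\theta_n}\le M_n(R)\le C^{n+1}R^{\theta_n}\log^6(2R).$$

Theorem 3 is proved in Section 3 by induction on $n$. We first deduce Theorem 1 from it.

### 2.1 Construction of the examples from a ladder

**Proposition 4.** *If $R\ge1$ and $\gamma=1/(25R)$, then $\mathrm{Mis}_{n+2}(\gamma)\ge M_n(R)$.*

*Proof.* Take a ladder of length $N$ and variation at most $R$, translated so that $u_1=0$.

**Target classifiers.** Put
$$\hat u_t=(u_t,R)\in\mathbb R^{n+2},\qquad v_t=\hat u_t/\|\hat u_t\|,\qquad Q_t=\operatorname{var}(u_1,\dots,u_t)^2,$$
and let $\bar w_t=9R\,e^{Q_t/R^2}v_t$.

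The point $Rv_t$ is the projection of $\hat u_t$ onto the ball of radius $R$. Therefore $\|v_s-v_t\|\le\|u_s-u_t\|/R\le1$. For $s>t$ we also have $Q_s-Q_t\ge\|u_s-u_t\|^2$. Since $1-x/2\ge e^{-x}$ on $[0,1]$,
$$\langle v_s,v_t\rangle=1-\tfrac12\|v_s-v_t\|^2\ge e^{-(Q_s-Q_t)/R^2}.$$
It follows that
$$\langle\bar w_s,\bar w_t\rangle\ge\|\bar w_t\|^2\qquad(s\ge t).\tag{3}$$

**Examples.** Define
$$b_t=\frac{\bar w_t}{\|\bar w_t\|^2},\qquad b'_t=\frac13\Big(-p_t,\ 1,\ \frac{\langle p_t,x_t\rangle-z_t-1/2}{R}\Big).$$
Both have norm at most one, since $|\langle p_t,x_t\rangle-z_t|\le\sqrt2R$. Moreover,
$$\langle b'_t,\hat u_s\rangle=\tfrac13\big(G_{ts}(p_t)-\tfrac12\big),$$
and $\bar w_s$ is $\hat u_s$ multiplied by a factor of at least $9/\sqrt2>6$. Hence
$$\langle b'_t,\bar w_t\rangle<0,\qquad\langle b'_t,\bar w_s\rangle\ge1\quad(s>t).\tag{4}$$

Present $b_1,b_1',b_2,b_2',\dots,b'_{N-1},b_N$. Once $b_t$ has been shown, $\bar w_t$ satisfies every constraint so far, by (3) and (4). It is also the shortest vector that satisfies the single constraint from $b_t$. So $\mathcal A$ plays $\bar w_t$ and errs on $b'_t$.

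Together with the first round, where $w_1=0$, this gives $N$ mistakes. Finally, $\bar w_N$ satisfies all the constraints and has norm at most $9eR\le25R$. The margin is therefore at least $\gamma$. ∎

### 2.2 Extraction of a ladder from the mistakes

**Proposition 5.** *Let $d\ge3$ and $\Lambda\ge1$, and let all examples be unit vectors in $\mathbb R^d$. At most $C^dM_{d-3}(40\Lambda)$ mistakes occur in rounds with $\Lambda/2<\|w_t\|\le\Lambda$.*

*Proof.* We thin out these mistake rounds three times, each time keeping at least a $C^{-d}$ fraction.

**Passing to a hyperplane.** Using a net of the sphere, keep rounds with $\langle w_t,e\rangle\ge\|w_t\|/2$ for a common unit vector $e$. Put $u_t=\Lambda w_t/\langle w_t,e\rangle$. Then $\|u_t\|\le2\Lambda$, and $u_t$ is $w_t$ multiplied by a factor in $[1,4]$.

The map $w\mapsto\Lambda w/\langle w,e\rangle$ is $20$-Lipschitz on the convex set $\{\|w\|\le\Lambda,\ \langle w,e\rangle\ge\Lambda/4\}$. So (1) gives $\operatorname{var}(u)\le20\Lambda$. The points $u_t$ lie in a translate of $e^\perp$. Since $t$ is a mistake round,
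$$\langle a_t,u_s-u_t\rangle\ge1\qquad(s>t).\tag{5}$$

**Deleting a thin coordinate.** Let $t_0$ be the first kept round. By the optimality conditions and Carathéodory's theorem, $w_{t_0}=\sum_i\lambda_ia_{s_i}$ with at most $d$ terms, where $\lambda_i\ge0$, $s_i<t_0$ and $\langle a_{s_i},w_{t_0}\rangle=1$. Thus $\sum_i\lambda_i=\|w_{t_0}\|^2$. For every kept $t$,
$$\sum_i\lambda_i\langle a_{s_i},w_t\rangle=\langle w_{t_0},w_t\rangle\le2\sum_i\lambda_i.$$
Each $\langle a_{s_i},w_t\rangle$ is positive. So the example $a$ with the largest coefficient satisfies $0<\langle a,u_t\rangle\le8d$ for every kept $t$.

We claim that the points $u_t$ have width at most $128d$ along some unit vector of $e^\perp$. If $\Lambda<32d$, any such vector works. Otherwise, let $a'$ be the projection of $a$ onto $e^\perp$. If $\|a'\|<1/4$, then $|\langle a,u_t\rangle|>3\Lambda/4-\Lambda/2\ge8d$, a contradiction. So $\|a'\|\ge1/4$, and $a'/\|a'\|$ works.

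Keep rounds for which this coordinate lies in one interval of length $1/2$. Delete it and the coordinate along $e$, and double the remaining coordinates. By (5), this gives points $u'_t\in\mathbb R^{d-2}$ of variation at most $40\Lambda$, and unit vectors $b_t$, with $\langle b_t,u'_s-u'_t\rangle\ge1$ for $s>t$.

**Choosing the vertical direction.** Keep rounds in which $b_t$ is within $1/2$ of a common unit vector, and take that vector as the $z$-axis. Then $b_t=\lambda_t(-p_t,1)$ with $7/8\le\lambda_t\le1$ and $\|p_t\|\le1$. The remaining rounds form a $(d-3)$-ladder. ∎

### 2.3 Completing the Proof of Theorem 1

*Proof.* For $\gamma\le1/25$, the first inequality follows from Proposition 4 and Theorem 3. For larger $\gamma$ it holds because the first round is a mistake.

For the second inequality, replace each example $a\in\mathbb R^d$ by the two unit vectors $(a,\pm\sqrt{1-\|a\|^2})$. This preserves the margin. After each complete pair, symmetry shows that the SVM is $(w,0)$, where $w$ is the SVM of the original sequence. Every original mistake is therefore repeated.

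For the third inequality, note that $1\le\|w_t\|\le1/\gamma$ for $t\ge2$. Apply Proposition 5 in dimension $d+1$ to each $\Lambda=2^{-i}/\gamma\ge1$. Bound each term by Theorem 3 and sum the geometric series. ∎

Corollary 2 follows from $2^{-d/2}\le2-\theta_{d-2}\le2^{1-d/2}$. In its first case, $\gamma^{2-\theta_{d-2}}\ge1/4$. In its second case, $\gamma^{2-\theta_{d-2}}\le2^{-(\log(1/\gamma))^{\varepsilon/2}}$, while $C^d\log^6(2/\gamma)$ is polylogarithmic in $1/\gamma$.

## 3 Proof of Theorem 3

We show that $M_{n+2}(R)$ is approximately $R\sqrt{M_n(R)}$. Sections 3.1 and 3.2 give the lower bound, and Sections 3.3–3.5 give the upper bound.

### 3.1 Construction of the ladders

**Base case $n=0$.** A $0$-ladder is a sequence of reals that increases by at least one at each step. So $M_0(R)=\lfloor R\rfloor+1$.

**Base case $n=1$.** We build sequences $\mathcal T_l$ of pairs $(j,h)$ such that
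$$h'-h+(j'-j)^2\ge1\quad\text{whenever }(j',h')\text{ comes after }(j,h).\tag{6}$$
Let $\mathcal T_0$ be the single pair $(0,0)$. Put $\omega_0=0$ and $\omega_{l+1}=2\omega_l+3^{l/2}$, so that $\omega_l\le4\cdot2^l$. Form $\mathcal T_{l+1}$ by concatenating the six translates
$$\mathcal T_l+\big(i(\omega_l+3^{l/2}),\ r3^l\big),\qquad r\in\{0,1,2\},\ i\in\{0,1\},$$
in lexicographic order of $(r,i)$. Then $\mathcal T_l$ has $6^l$ terms, all in $[0,\omega_l]\times\{0,\dots,3^l-1\}$.

Property (6) follows by induction. If $r$ increases between two terms, then $h'-h\ge1$. If only $i$ increases, then $(j'-j)^2\ge3^l$ and $h'-h\ge1-3^l$.

By (2), the squared variations of the two coordinates obey
$$J_{l+1}\le6J_l+80\cdot4^{l+1},\qquad H_{l+1}\le6H_l+5\cdot9^{l+1}.$$
Hence $J_l=O(6^l)$ and $H_l=O(9^l)$.

Now concatenate $S=\lceil(8/3)^l\rceil$ copies of $\mathcal T_l$, raising $h$ by $3^l$ from each copy to the next. This preserves (6) and gives at least $16^l$ terms. The $j$-coordinate has variation $O(\sqrt{S6^l})=O(4^l)$. The $h$-coordinate is a periodic sequence plus a monotone one, so its variation is $O(\sqrt S\,3^l+S3^l)=O(8^l)$.

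Finally, set
$$x=2^{l+3}j,\qquad z=j^2+h,\qquad p=j/2^{l+2}\in[0,1].$$
The quantity $G_{ts}(p_t)$ equals the left side of (6), so this is a $1$-ladder. Its variation is $O(8^l)$, because $j\mapsto(x,j^2)$ is $O(2^l)$-Lipschitz. Thus $M_1(R)\ge cR^{4/3}$.

**Recursive step.**

**Lemma 6.** *For $n\ge0$ and $R\ge1$,*
$$M_{n+1}(80R)\ge\tfrac12R^{1/2}M_n(R)^{3/4},\qquad M_{n+2}(80R)\ge\tfrac14R\,M_n(R)^{1/2}.$$

*Proof.* Take an $n$-ladder of length $N=M_n(R)\le3R^2$ and variation at most $R$. Let $k\ge1$ be the largest power of two with $Nk^4\le3R^2$. Then $k\ge\frac12(R^2/N)^{1/4}$.

For $i\in\{1,2\}$, the grid $\{0,\dots,k-1\}^i$ has an ordering with squared variation at most $20k^2$. For $i=1$, use the increasing order. For $i=2$, use the Hilbert order. Its successive aligned blocks of $4^r$ terms fill edge-adjacent squares of side $2^r$. So terms that are $m$ positions apart have squared distance at most $20m$.

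Replace the $t$-th term of the ladder by the terms
$$\big((x_t,kj),\ z_t+\|j\|^2,\ (p_t,2j/k)\big),$$
where $j$ runs through the grid in this order. The height of a later term $(s,j')$ above the hyperplane of $(t,j)$ is $G_{ts}(p_t)+\|j'-j\|^2\ge1$. The slopes have norm at most $3$.

By (2), the full sequence of grid points has squared variation at most $22Nk^2$. The map $j\mapsto(kj,\|j\|^2)$ is $3k$-Lipschitz on the grid. So the new variation is at most $R+3\sqrt{22Nk^4}\le26R$. Rescaling gives an $(n+i)$-ladder of length $Nk^i$ and variation at most $80R$. ∎

### 3.2 Lower bound on the length of ladders

Choose $c\le(4\cdot80^2)^{-2}$ small enough for both base cases, and suppose that $M_n(R)\ge cR^{\theta_n}$ for all $R\ge1$. For $R\le80$, the bound for $n+2$ follows from $M_{n+2}(R)\ge1$. For $R>80$, Lemma 6 gives
$$M_{n+2}(R)\ge\tfrac14\sqrt c\,(R/80)^{\theta_{n+2}}\ge cR^{\theta_{n+2}}.$$
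This proves the lower bound, with $c$ independent of $n$.

### 3.3 Admissible slopes and windows

From now on $n\ge2$, and $A\lesssim B$ means $A\le C^nB$. The upper bound rests on a converse to Lemma 6.

**Lemma 7.** *For $R\ge1$,*
$$M_n(R)^2\lesssim R^2\log^6(2R)\,M_{n-2}(C^nR).$$

If all slopes of a ladder agree in two coordinates, those coordinates can be removed. We therefore look for a long ladder with this property. Each point of the given ladder admits a whole set of slopes. We split time into windows in which $x_t$ moves little, and show that each window supplies many terms for an average choice of the two coordinates.

Fix an $n$-ladder of length $N$ and variation at most $R$, with $u_1=0$.

**Admissible slopes.** Append the $2n$ points $(\pm2nRe_i,(2n+3)R)$, with indices larger than $N$. They carry no slopes of their own. The inequality $G_{ts}(p_t)\ge1$ still holds for all $t\le N$ and $s>t$. The $x$-coordinates now have diameter at most $D=4nR$. For $t\le N$, define
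$$P_t=\{p:\ G_{ts}(p)\ge0\text{ for all }s>t\}.$$
This set contains the ball of radius $1/D$ around $p_t$. The appended points give $2n\|p\|_\infty\le2n+4+\|p\|$ for $p\in P_t$, and so $\|p\|\le4n$.

By John's theorem [J48], there are a point $c_t$ and an origin-centered ellipsoid $\mathcal E_t$ with
$$c_t+\mathcal E_t\subseteq P_t\subseteq c_t+n\mathcal E_t.$$
All semi-axes of $\mathcal E_t$ lie in $[1/(nD),4n]$. Let $\alpha_t\ge\beta_t$ be the two largest, with orthonormal directions $\xi_t,\eta_t$. Write
$$g_{ts}=G_{ts}(c_t),\qquad T_t=c_t+\tfrac12\mathcal E_t,\qquad\delta=\frac1{8(n+1)}.$$
Let $s>t$. Since $G_{ts}\ge0$ on $c_t+\mathcal E_t$,
$$|\langle b,x_s-x_t\rangle|\le g_{ts}\qquad(b\in\mathcal E_t).\tag{7}$$
Consequently,
$$\tfrac12g_{ts}\le G_{ts}\le\tfrac32g_{ts}\ \text{ on }T_t,\qquad G_{ts}\le(n+1)g_{ts}\ \text{ on }P_t,\qquad g_{ts}\ge8\delta.\tag{8}$$
The last inequality follows by evaluating the preceding one at $p_t$.

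**Selecting indices of one type.** By pigeonholing, keep $\gtrsim N/\log^2(2R)$ indices with two properties:

- $\alpha/2<\alpha_t\le\alpha$ and $\beta/2<\beta_t\le\beta$, for common numbers $\beta\le\alpha$.
- $\xi_t$ and $\eta_t$ are within $1/10$ of a common orthonormal pair, which we rotate to $e_1,e_2$.

Let $\pi$ be the projection onto the first two coordinates. For kept $t$,
$$\operatorname{area}(\pi T_t)\ge\alpha\beta/8.\tag{9}$$

For $p\in T_t$, consider the slice
$$B_t(p)=\{b\perp e_1:\ p+b\in P_t\}.$$
It has $0$ in its interior relative to $e_1^\perp$, and it lies in $(n+1)\mathcal E_t$. A vector $b\in\mathcal E_t\cap e_1^\perp$ has $|\langle b,\xi_t\rangle|\le\|b\|/10$, and its component orthogonal to $\xi_t$ has norm at most $\beta$. So $\|b\|\le2\beta$. Hence every vector of $B_t(p)$ has norm at most
$$\mu=2(n+1)\beta.$$

Call $s>t$ *flat for $t$* if $g_{ts}\le4\mu\|x_s-x_t\|$. By (8),
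$$s>t,\ \ b\in B_t(p),\ \ G_{ts}(p+b)=0\quad\Longrightarrow\quad s\text{ is flat for }t.\tag{10}$$
Some constraint is tight at each relative boundary point of $B_t(p)$, so flat indices exist. Let $L_t\in[8\delta,4\mu D]$ be the least value of $g_{ts}$ over flat $s$.

Pigeonhole once more, so that $L\le L_t<2L$ for a common $L\ge8\delta$. The resulting set $\mathcal S$ of *selected* indices satisfies
$$|\mathcal S|\gtrsim N/\log^3(2R).\tag{11}$$

**Windows.** Put $\rho=L/(10\mu)\le D$. Split $1,\dots,N$ into consecutive windows. A new window opens as soon as $x_t$ is more than $\rho$ away from the first point of the current one. The variation bound gives
$$\#\text{windows}\le1+R^2/\rho^2\lesssim R^2/\rho^2.\tag{12}$$
If $s$ is flat for a selected $t$, then $\|x_s-x_t\|\ge L/(4\mu)>2\rho$. Thus **every index that is flat for $t$ comes after the window of $t$.**

### 3.4 Two estimates inside a window

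Fix a window $I=\{t_-,\dots,t_+-1\}$. In this subsection we translate so that $x_{t_-}=0$, which changes no $G_{ts}$. Then $\mu\|x_t\|\le L/10$ for $t\in I$. For $y\in\mathbb R$, define
$$\Phi_\tau(y)=\sup_{q:\,\langle q,e_1\rangle=y}\ \min_{s\ge\tau}\big(z_s-\langle q,x_s\rangle\big).$$
This is nondecreasing in $\tau$. The first estimate will limit how many of the sets $\pi T_t$ can overlap.

**Lemma 8.** *Let $t\in\mathcal S\cap I$, $p\in T_t$ and $y=\langle p,e_1\rangle$. Put*
$$\ell=z_t-\langle p,x_t\rangle,\qquad h=\max_{b\in B_t(p)}\langle b,-x_t\rangle\in[0,L/10].$$
*Then*
$$\Phi_t(y)=\ell+h,\qquad\Phi_{t+1}(y)\ge\Phi_t(y)+\delta,\qquad\Phi_{t_+}(y)\le\Phi_t(y)+2(n+1)L.$$

*Proof.* Write $q=p+b$ with $b\perp e_1$. Then
$$z_s-\langle q,x_s\rangle=\ell-\langle b,x_t\rangle+G_{ts}(p+b).\tag{13}$$

**Case 1: $b\notin B_t(p)$.** Write $b=\lambda b_0$ with $\lambda>1$ and $b_0$ on the relative boundary of $B_t(p)$. Choose $s>t$ with $G_{ts}(p+b_0)=0$. By (10), $s$ is flat, so $s\ge t_+$ and
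$$G_{ts}(p+b)=-(\lambda-1)G_{ts}(p)\le-(\lambda-1)L/2.$$
For this $s$, (13) is at most $\ell+\lambda h-(\lambda-1)L/2\le\ell+h$.

**Case 2: $b\in B_t(p)$.** The minimum of (13) over $s\ge t$ is attained at $s=t$ and equals $\ell-\langle b,x_t\rangle$. Also, some flat $s\ge t_+$ has $g_{ts}<2L$. For that $s$, (8) bounds (13) by $\ell+h+2(n+1)L$.

The two cases prove the first and third claims.

For the second, let $b^*$ attain $h$, and take $b=(1-\epsilon)b^*$ with $\epsilon=4\delta/L\le1/2$. If $s>t$ is flat, then
$$G_{ts}(p+b)\ge\epsilon\, G_{ts}(p)\ge\epsilon L/2=2\delta.$$
If $s>t$ is not flat, then
$$G_{ts}(p+b)\ge g_{ts}/2-\mu\|x_s-x_t\|\ge g_{ts}/4\ge2\delta.$$
Finally, $-\langle b,x_t\rangle=(1-\epsilon)h\ge h-\delta$. Substituting into (13) completes the proof. ∎

The second estimate places a point for each selected index on a single line. Let $\mathcal H_\tau$ be the convex hull of $\{u_s:s\ge\tau\}$, and put $\sigma=\delta/(2n\alpha)$.

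**Lemma 9.** *For every $t\in\mathcal S\cap I$ there is a point $(r_te_1,\zeta_t)\in\mathcal H_t$, with $r_t\in\sigma\mathbb Z$ and $|r_t|\lesssim\rho$, such that:*

1. *Every point $(r_te_1,\zeta)\in\mathcal H_{t+1}$ has $\zeta\ge\zeta_t+\delta/2$.*
2. *For every $p\in T_t$, we have $\zeta_t-z_t-\langle p,r_te_1-x_t\rangle\le L/4$.*

*Proof.* Use the notation of Lemma 8 with $p=c_t$. Then $h$ is the value of the linear program
$$\max\{\langle b,-x_t\rangle:\ b\perp e_1,\ \langle b,x_s-x_t\rangle\le g_{ts}\text{ for all }s>t\}.$$
Duality gives $r\in\mathbb R$ and $\lambda_s\ge0$ with
$$\sum_{s>t}\lambda_s(x_s-x_t)=re_1-x_t,\qquad\sum_{s>t}\lambda_sg_{ts}=h.$$
By complementary slackness and (10), $\lambda$ is supported on flat indices. Hence $\sum_s\lambda_s\le h/L\le1/10$.

Let $r_t$ be a multiple of $\sigma$ nearest to $r$. Every vector of $P_t-c_t$ has norm at most $n\alpha$. Apply duality to the maximum of $\langle b,(r_t-r)e_1\rangle$ over $b\in P_t-c_t$. This gives $\lambda'_s\ge0$ with
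$$\sum_{s>t}\lambda'_s(x_s-x_t)=(r_t-r)e_1,\qquad\sum_{s>t}\lambda'_sg_{ts}\le n\alpha\sigma=\delta/2.$$
By (8), $\sum_s\lambda_s'\le1/16$.

The weights $\nu_s=\lambda_s+\lambda'_s$ sum to less than one. So the point
$$u_t+\sum_{s>t}\nu_s(u_s-u_t)=:(r_te_1,\zeta_t)$$
lies in $\mathcal H_t$. For every slope $q$,
$$\zeta_t-z_t-\langle q,r_te_1-x_t\rangle=\sum_s\nu_sG_{ts}(q),\qquad\text{and}\qquad\sum_s\nu_sg_{ts}\le h+\frac\delta2\le\frac L6.\tag{14}$$
Together with (8), this proves claim 2.

Taking $q=c_t$ in (14) gives $\zeta_t-yr_t\le\Phi_t(y)+\delta/2$. Any $(r_te_1,\zeta)\in\mathcal H_{t+1}$ satisfies $\zeta-yr_t\ge\Phi_{t+1}(y)$, by the definition of $\Phi$. Lemma 8 now gives claim 1.

Finally, (7) with $b=\alpha_t\xi_t$, combined with (14), gives $\alpha_t|\langle\xi_t,r_te_1-x_t\rangle|\le L$. Therefore $0.9|r_t|\le\rho+2L/\alpha$. This is $\lesssim\rho$, since $L/\alpha\le L/\beta=20(n+1)\rho$. ∎

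### 3.5 Upper bound on the length of ladders

*Proof of Lemma 7.* Let the window $I$ contain $K_I$ selected indices.

**Finding deep points.** For $t\in\mathcal S\cap I$, let $k_t$ be the number of $t'\in\mathcal S\cap I$ with $t'\le t$ and $r_{t'}=r_t$. We have $\alpha\rho\ge\beta\rho\gtrsim1$, so the $r_t$ take $\lesssim1+\rho/\sigma\lesssim\alpha\rho$ distinct values. By Cauchy–Schwarz,
$$\sum_{t\in\mathcal S\cap I}k_t\gtrsim\frac{K_I^2}{\alpha\rho}.\tag{15}$$

By claim 1 of Lemma 9, the hull $\mathcal H_{t_-}$ contains a point at least $(k_t-1)\delta/2$ directly below $(r_te_1,\zeta_t)$. Fix $p\in T_t$. An affine function attains its minimum over this hull at some $u_s$. So by claim 2, there is an $s\ge t_-$ with
$$G_{ts}(p)\le L/4-(k_t-1)\delta/2.$$
If $k_t\ge2L/\delta$, the right side is at most $-k_t\delta/4$. This forces $s<t$, because $G_{ts}(p)\ge0$ for $s\ge t$. We have shown that
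$$k_t\ge2L/\delta,\ \ p\in T_t\quad\Longrightarrow\quad G_{ts}(p)\le-k_t\delta/4\ \text{ for some }s\in I,\ s<t.\tag{16}$$

**One block per window.** For $y\in\mathbb R^2$, let
$$\mathcal S_I(y)=\{t\in\mathcal S\cap I:\ y\in\pi T_t\}.$$
For each $t$ in this set, choose $q_t\in T_t$ with $\pi q_t=y$. By Lemma 8, each such $t$ raises $\Phi$ at the first coordinate of $y$ by at least $\delta$. The total rise from the first such $t$ to $t_+$ is at most $2(n+1)L$. Hence
$$|\mathcal S_I(y)|\le2(n+1)L/\delta.\tag{17}$$

Define a block of terms as follows.

- If $k_t<2L/\delta$ for all $t\in\mathcal S_I(y)$, the block is $(x_t,z_t,q_t)_{t\in\mathcal S_I(y)}$.
- Otherwise, take $t\in\mathcal S_I(y)$ with the largest $k_t$, and take $s$ from (16) with $p=q_t$. The block is $(x_s,\ z_s+i\delta/4,\ q_t)$ for $i=0,\dots,k_t-1$.

In both cases, the hyperplane of each term lies at least $\delta/4$ below every later term of the block, and below every $u_{s'}$ with $s'\ge t_+$. This follows from (8) in the first case, and from (8) and (16) in the second. In both cases the block has length at least
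$$Z_I(y)=\frac{\delta}{2(n+1)L}\sum_{t\in\mathcal S_I(y)}k_t,$$
where the second case uses (17).

**Choosing $y$.** By (9), (15) and $L=20(n+1)\beta\rho$,
$$\int Z_I(y)\,dy\gtrsim\frac{\alpha\beta}{L}\cdot\frac{K_I^2}{\alpha\rho}\gtrsim\frac{K_I^2}{\rho^2}.$$
Sum over the windows. Cauchy–Schwarz, (11) and (12) give
$$\int\sum_IZ_I(y)\,dy\gtrsim\frac{|\mathcal S|^2}{R^2}\gtrsim\frac{N^2}{R^2\log^6(2R)}.$$
The integrand vanishes outside the disk of radius $4n$. So for some $y$, the blocks have total length $\gtrsim N^2/(R^2\log^6(2R))$.

**Removing two coordinates.** Concatenate the blocks for this $y$. Each term is an original point, possibly raised. Every later term therefore lies at least $\delta/4$ above the hyperplane of every earlier term. All slopes have norm at most $4n$.

Without the raises, the variation is at most $R$. Within a window $I$, the raises are either all zero or increase from $0$ to some $A_I$. In the latter case, $A_I\le|G_{ts}(q_t)|\le5n\|u_s-u_t\|$ with $s,t\in I$. Thus $\sum_IA_I^2\le25n^2R^2$.

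In any subsequence of the raises, the squared increments inside $I$ sum to at most $A_I^2$. An increment between windows $I$ and $I'$ has square at most $A_I^2+A_{I'}^2$, and each window takes part in at most two such increments. So the raises have squared variation at most $3\sum_IA_I^2$, and the whole sequence has variation $\lesssim R$.

Finally, replace $z$ by $z-\langle y,\pi x\rangle$, and delete the first two coordinates of every $x$ and every slope. All slopes project to $y$, so the heights above the hyperplanes are unchanged. Rescaling yields an $(n-2)$-ladder of variation at most $C^nR$. ∎

We now complete the induction. Lemma 7 with $n=2$ and $M_0(R)\le R+1$ gives
$$M_2(R)\le CR^{3/2}\log^3(2R).$$
The first inequality of Lemma 6 then gives $M_1(R)\le CR^{4/3}\log^4(2R)$. So the upper bound holds for $n=0$ and $n=1$.

Suppose that $M_{n-2}(R)\le\Gamma_{n-2}R^{\theta_{n-2}}\log^6(2R)$ for all $R\ge1$. Lemma 7 gives the corresponding bound for $n$, with exponent $1+\theta_{n-2}/2=\theta_n$ and constant $\Gamma_n\le(C^n\Gamma_{n-2})^{1/2}$. After enlarging $C$ to cover the base cases, this recursion implies $\Gamma_n\le C^{n+1}$. Together with Section 3.2, this proves Theorem 3. ∎
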